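# Minimax estimation of a unimodal probability mass function in any dimension, with known or unknown support

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much accuracy is gained by assuming that a probability mass function (pmf) is unimodal. For pmfs on an $m_1\times\cdots\times m_d$ table that decrease in each coordinate away from an unknown mode, we show that the minimax $\ell_1$ risk from $n$ observations is of order $\min(1,\varepsilon_n)$, where
$$n\varepsilon_n^2=\prod_{i=1}^d\frac{\operatorname{asinh}(m_i\varepsilon_n)}{\varepsilon_n}.$$
The constants do not depend on $d$, the $m_i$ or $n$. Knowing the mode changes only these constants, and the upper bound extends to misspecified models. We also find the minimax risk, again up to absolute constants, when the pmf is unimodal only on its support, an unknown subset of the table. At a small fixed accuracy, not knowing the support multiplies the required sample size by a factor exponential in $d$. Our estimators are built from tests, and we make no claim of computational efficiency. The maximum likelihood estimator does not attain the minimax risk uniformly over tables.

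## 1 Introduction

Counts, ordinal scores and rounded measurements are often recorded several at a time, so that the data fill a multi-way table. The empirical distribution estimates the cell probabilities without assumptions, but in the worst case it needs more observations than there are cells. Unimodality is among the weakest assumptions under which one may hope to do better.

Balabdaoui and Jankowski (2016) studied the maximum likelihood estimator (MLE) of a univariate unimodal pmf, allowing both the mode and the support to be unknown. As in the monotone case of Jankowski and Wellner (2009), the MLE and the empirical pmf have the same limit law wherever the constraint is strict. The gain from the constraint, and the loss from estimating the support, were therefore assessed mainly by simulation. Their work raises three finite sample questions. How much is gained by unimodality? What does the unknown mode cost? What does the unknown support cost? We answer all three in the minimax sense, up to absolute constants, for every finite table and every sample size.

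Earlier risk bounds treat a known mode and a support without holes. In one dimension, the minimax risk was found by Birgé (1987a,b) for decreasing densities and by Devroye and Reddad (2019) for decreasing pmfs. The latter authors suggest the multivariate discrete class as a further problem. Biau and Devroye (2003) obtained the rate for bounded, coordinatewise decreasing densities in a fixed dimension.

Much less is known when $d$ is large. For monotone pmfs on $\{1,\dots,m\}^d$, Acharya et al. (2015) reach accuracy $\varepsilon$, in the stronger $\chi^2$ sense, with $O\{(d\log m/\varepsilon^2)^d/\varepsilon^2\}$ observations. This exceeds the number of cells when $d\ge m$. For $m=2$ and fixed $\varepsilon$, Rubinfeld and Vasilyan (2020) show that $2^{d-c_\varepsilon d^{1/5}}$ observations suffice, and record a lower bound of order $2^{0.15d}$ for small $\varepsilon$. Lee et al. (2026) study testing for binary tables with unknown mode.

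Our first theorem joins these regimes in one formula, and covers tables whose sides have very different lengths. It removes the factor $d^d$ from the sample size, and shows that the saving over the empirical pmf is exponential in $d$ whatever the numbers of categories. Our second theorem treats an unknown support, where the answer has a different form.

The first upper bound draws on the observation of Bshouty and Tamon (1996) that monotone Boolean functions have little high-frequency content. Kunsch (2019) and Biau (2026) use related ideas for bounded real functions. A pmf has no useful upper bound and may vary over many scales, and the main work is to handle this without losing logarithms or powers of $d$.

In Section 2 we define the models and the estimator. Section 3 gives the minimax risk, and Section 4 gives its counterpart for an unknown support. Section 5 concerns the MLE. The proofs are collected in the Appendices.

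## 2 Estimation under unimodality

### 2.1 Unimodal distributions on a table

Let $d\ge1$ and $m_1\ge\cdots\ge m_d\ge2$. Write
$$T=\prod_{i=1}^d\{1,\dots,m_i\},\qquad k=|T|.$$
For $\kappa\in T$, write $x\preceq_\kappa y$ if $x_i$ lies between $\kappa_i$ and $y_i$, endpoints included, for every $i$. This is a partial order. A *chain* is a totally ordered set. A *lower set* is a set that contains $x$ whenever it contains some $y\succeq_\kappa x$.

A pmf $p$ is *unimodal at* $\kappa$ if
$$p(x)\ge p(y)\quad\text{whenever }x\preceq_\kappa y.\tag{2.1}$$
We denote this class by $\mathcal U_\kappa$ and put $\mathcal U=\bigcup_\kappa\mathcal U_\kappa$. For $d=1$ this is ordinary unimodality. For $\kappa=(1,\dots,1)$ it is coordinatewise monotonicity. Zero probabilities are allowed, but (2.1) forces the support to be a lower set.

We observe independent $X_1,\dots,X_n$ with pmf $p_0$, and write $\mathbb P_n$ for their empirical measure. Capital letters denote the measures of the corresponding pmfs. The minimax risk of a class $\mathcal P$ is
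$$R_n(\mathcal P)=\inf_{\widehat p}\ \sup_{p_0\in\mathcal P}E\|\widehat p-p_0\|_1 .$$
The empirical pmf has risk at most $\sqrt{k/n}$, which is the order of the unconstrained minimax risk when $n\ge k$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

### 2.2 Unimodality on an unknown support

For $S\subset T$, let $\mathcal U_\kappa(S)$ consist of the pmfs that vanish outside $S$ and satisfy (2.1) for $x,y\in S$. Put
$$\mathcal U(S)=\bigcup_{\kappa\in T}\mathcal U_\kappa(S),\qquad \mathcal U^*=\bigcup_{S\subset T}\mathcal U(S).$$
Thus $\mathcal U^*$ allows structural zeros at arbitrary, unknown cells. For $d=1$ it is the model of Balabdaoui and Jankowski (2016), with the support confined to $k$ possible values. As they note, this model is preserved when points are removed from the support.

### 2.3 The estimator

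Say that a class $\mathcal P$ of pmfs has *property* $\mathrm D(\rho,H)$ if, for every $r\ge\rho$, each subset of $\mathcal P$ of $\ell_1$ diameter at most $2r$ is a union of at most $e^H$ sets of diameter at most $r$. We take $H\ge1$, and enlarge $\rho$ if necessary so that $n\rho^2\ge H$.

Let $\mathcal N$ be a maximal subset of $\mathcal P$ whose pairwise distances exceed $\rho$. For each unordered pair $p,p'$ in $\mathcal N$, fix the set $A=\{p>p'\}$ in one of the two orders. Say that $p'$ *beats* $p$ if
$$|P'(A)-\mathbb P_n(A)|\le|P(A)-\mathbb P_n(A)|.$$
Let $\Delta(p)$ be the largest distance from $p$ to an element that beats it, or zero if there is none. The estimator $\widetilde p_n$ minimizes $\Delta$ over $\mathcal N$.

This is the construction of Le Cam (1973) and Birgé (2006), with the Scheffé tests of Devroye and Lugosi (2001). The next result is standard, and we prove it for completeness.

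**Proposition 2.1.** *If $\mathcal P$ has property $\mathrm D(\rho,H)$ with $H\ge1$, then for every pmf $p_0$ on $T$,*
$$E\|\widetilde p_n-p_0\|_1\le C\Big\{\inf_{p\in\mathcal P}\|p-p_0\|_1+\rho+\sqrt{H/n}\Big\}.$$

When the support is unknown, we let $\widehat S$ be the set of values seen in the first half of the sample. We then apply the estimator to the second half with $\mathcal P=\mathcal U(\widehat S)$.

## 3 The minimax risk

Define
$$b(m,\varepsilon)=\frac{\operatorname{asinh}(m\varepsilon)}{\varepsilon},\qquad N(\varepsilon)=\prod_{i=1}^d b(m_i,\varepsilon).$$
The function $N$ decreases continuously from $k$ to $0$. Hence there is a unique $\varepsilon_n>0$ such that
$$n\varepsilon_n^2=N(\varepsilon_n).\tag{3.1}$$

**Theorem 3.1.** *For every table $T$, every $\kappa\in T$ and every $n\ge1$,*
$$c\min(1,\varepsilon_n)\le R_n(\mathcal U_\kappa)\le R_n(\mathcal U)\le C\min(1,\varepsilon_n).$$
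*Moreover, there is an estimator $\widetilde p_n\in\mathcal U$ such that, for every pmf $p_0$ on $T$,*
$$E\|\widetilde p_n-p_0\|_1\le C\Big\{\inf_{p\in\mathcal U}\|p-p_0\|_1+\min(1,\varepsilon_n)\Big\}.$$

Unimodality therefore replaces the number of cells $k$ by the effective number $N(\varepsilon)$. A long side, with $m\varepsilon$ large, contributes about $\varepsilon^{-1}\log(m\varepsilon)$ categories. A short side contributes about $m(1-m^2\varepsilon^2/6)$. The latter correction is negligible for one variable, but it accumulates over many.

**Corollary 3.2.** *Suppose that $m_1=\cdots=m_d=m$. Then*
$$\varepsilon_n\asymp\begin{cases}
n^{-1/(d+2)}\big\{\log\big(m\,n^{-1/(d+2)}\big)\big\}^{d/(d+2)}, & n\le(m/2)^{d+2},\\[2mm]
\dfrac1m\sqrt{\dfrac{\log(1+d\,m^{d+2}/n)}{d}}, & n\ge(m/2)^{d+2}.
\end{cases}$$

For $d=1$ this recovers the rate of Devroye and Reddad (2019). For $m=2$, it shows that $C\varepsilon^{-2}2^{(1-c\varepsilon^2)d}$ observations suffice for accuracy $\varepsilon\le 1$.

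**Remark 3.3.** The constants in Theorem 3.1 multiply the risk. The sample size needed for accuracy $\varepsilon$ is thus $N(\varepsilon)/\varepsilon^2$ up to a constant rescaling of $\varepsilon$. We do not determine it up to a constant factor in $n$.

### 3.1 A local entropy bound

The upper bound rests on a result that does not involve unimodality. Let $\mu$ be a probability measure with positive masses on a finite set. Let $\Pi$ be an orthogonal projection in $L^2(\mu)$, and let $(\phi_l)$ be an orthonormal basis of its range. Put
$$M(\Pi)=\Big\|\sum_l\phi_l^2\Big\|_{L^4(\mu)},\qquad e(U)=\|(I-\Pi)1_U\|_{L^2(\mu)}^2,$$
and
$$D_\Pi(f)=\int_0^\infty\big[e(\{f>t\})+e(\{f<-t\})\big]\,dt.$$
Here $M(\Pi)$ plays the role of a dimension, and $D_\Pi(f)$ measures how well the level sets of $f$ are approximated by $\Pi$.

**Proposition 3.4.** *Let $r>0$ and $\delta,a\in(0,1]$. The class of functions $f$ with*
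$$\|f\|_{L^1(\mu)}\le r,\qquad D_\Pi(f)\le\delta r,\qquad\mu(f\ne0)\le a$$
*is a union of at most $\exp\{C\delta^{-3}a^{3/4}M(\Pi)\}$ sets of $L^1(\mu)$ diameter at most $48\delta r$.*

No bound on $\sup|f|$ is needed, and the number of levels does not appear. We apply the proposition to differences of unimodal pmfs, with $\mu$ uniform along the short sides and logarithmically graded along the long ones.

## 4 The minimax risk when the support is unknown

Put
$$u=\frac kn,\qquad\sigma=\Big(\sum_{i\ge1}m_i^2\Big)^{1/2},\qquad\tau=\Big(1+\sum_{i\ge2}m_i^2\Big)^{1/2},\qquad\lambda=\log\Big(2+\min\Big\{\frac\sigma\tau,\ \sigma^2u\Big\}\Big).$$

**Theorem 4.1.** *For every table $T$ and every $n\ge1$,*
$$R_n(\mathcal U^*)\asymp\min\Big\{1,\ \sqrt u,\ u+\Big(\frac{u\lambda}{\sigma}\Big)^{1/3}\Big\}.$$
*The lower bound holds even if the mode is known to be $(1,\dots,1)$.*

The term $u$ accounts for support points that have not been observed. The cube root is the cost of estimating the pmf on the least favorable support. The factor $\lambda$ is of order one unless the longest side dominates all the others together. Table 1 lists the resulting regimes.

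**Table 1:** Order of $R_n(\mathcal U^*)$ when $\sigma\asymp\tau$, as for equal sides with $d\ge2$.

| sample size | risk |
|---|---|
| $n\le k$ | $1$ |
| $k\le n\le k\sigma^{1/2}$ | $k/n$ |
| $k\sigma^{1/2}\le n\le k\sigma^2$ | $\{k/(n\sigma)\}^{1/3}$ |
| $n\ge k\sigma^2$ | $(k/n)^{1/2}$ |

### 4.1 Comparing the two models

For $d=1$ and $k\le n$, the risks of $\mathcal U$ and $\mathcal U^*$ have the same order exactly when $k=O\{n^{2/3}(\log n)^{1/3}\}$. This agrees with the small losses that Balabdaoui and Jankowski (2016) saw at moderate sample sizes.

In high dimension the conclusion changes. For a small fixed accuracy $\varepsilon$, Theorem 3.1 requires at most $C\varepsilon^{-2}k\,e^{-c\varepsilon^2d}$ observations, whereas Theorem 4.1 requires at least $ck$. Nevertheless, the gain over the empirical pmf ends at the same sample size in both models.

**Corollary 4.2.** *Along any sequence of tables and sample sizes with $k/n\to0$, the following are equivalent:*

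1. $R_n(\mathcal U)=o(\sqrt{k/n})$;
2. $R_n(\mathcal U^*)=o(\sqrt{k/n})$;
3. $n=o(k\sigma^2)$.

## 5 The maximum likelihood estimator

The MLE over $\mathcal U$ exists on every table. It cannot, however, replace $\widetilde p_n$ in Theorem 3.1.

**Proposition 5.1.** *Fix $\delta\in(0,1)$. Let $T=\{1,2\}^d$ and $n=\lceil2^{(1-\delta)d}\rceil$, and let $p_0$ be uniform. As $d\to\infty$, every MLE $\widehat p_n$ over $\mathcal U$ satisfies $\|\widehat p_n-p_0\|_1\to2$ in probability, while $\limsup_d R_n(\mathcal U)\le C\sqrt\delta$.*

We do not know whether the risks in Theorems 3.1 and 4.1 can be attained in time polynomial in $k$ and $n$.

## References

Acharya, J., Daskalakis, C. and Kamath, G. (2015). Optimal testing for properties of distributions. *Adv. Neural Inf. Process. Syst.* **28**. arXiv:1507.05952.

Balabdaoui, F. and Jankowski, H. (2016). Maximum likelihood estimation of a unimodal probability mass function. *Statist. Sinica* **26** 1061–1086.

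Biau, G. (2026). Influence as soft sparsity: estimation of monotone functions on $\{0,1\}^d$. arXiv:2605.19648.

Biau, G. and Devroye, L. (2003). On the risk of estimates for block decreasing densities. *J. Multivariate Anal.* **86** 143–165.

Birgé, L. (1987a). Estimating a density under order restrictions: nonasymptotic minimax risk. *Ann. Statist.* **15** 995–1012.

Birgé, L. (1987b). On the risk of histograms for estimating decreasing densities. *Ann. Statist.* **15** 1013–1022.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42** 273–325.

Bobkov, S. G., Marsiglietti, A. and Melbourne, J. (2022). Concentration functions and entropy bounds for discrete log-concave distributions. *Combin. Probab. Comput.* **31** 54–72.

Bshouty, N. H. and Tamon, C. (1996). On the Fourier spectrum of monotone functions. *J. ACM* **43** 747–770.

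de Bruijn, N. G., van Ebbenhorst Tengbergen, C. and Kruyswijk, D. (1951). On the set of divisors of a number. *Nieuw Arch. Wiskunde* **23** 191–193.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation.* Springer.

Devroye, L. and Reddad, T. (2019). Discrete minimax estimation with trees. *Electron. J. Stat.* **13** 2595–2623.

Han, Q., Wang, T., Chatterjee, S. and Samworth, R. J. (2019). Isotonic regression in general dimensions. *Ann. Statist.* **47** 2440–2471.

Jankowski, H. K. and Wellner, J. A. (2009). Estimation of a discrete monotone distribution. *Electron. J. Stat.* **3** 1567–1605.

Kleitman, D. J. (1965). On a lemma of Littlewood and Offord on the distribution of certain sums. *Math. Z.* **90** 251–259.

Kunsch, R. J. (2019). The difficulty of Monte Carlo approximation of multivariate monotone functions. *J. Approx. Theory* **241** 33–56.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** 38–53.

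Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.

Lee, D., Nadimpalli, S., Qiao, M. and Rubinfeld, R. (2026). Testing unate distributions. arXiv:2607.01573.

Rubinfeld, R. and Vasilyan, A. (2020). Monotone probability distributions over the Boolean cube can be learned with sublinear samples. *Innovations in Theoretical Computer Science.* arXiv:2002.03415.

Yu, B. (1997). Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*, 423–435. Springer.

# Appendices

## A Proofs and technical details

We write $h(x)=\operatorname{asinh}(x)/x=\int_0^1(1+x^2s^2)^{-1/2}ds$, so that $b(m,\varepsilon)=m\,h(m\varepsilon)$. The function $h$ is decreasing. By Jensen's inequality and the logarithmic formula for asinh, respectively,
$$h(x)\ge e^{-x^2/6},\qquad\operatorname{asinh}(Kx)\le\log K+\operatorname{asinh}x\quad(K\ge1).\tag{A.1}$$

### A.1 Proof of Proposition 2.1

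Recall that we may assume $n\rho^2\ge H$. Iterating property $\mathrm D(\rho,H)$ shows that a subset of $\mathcal N$ of diameter at most $2^j\rho$ has at most $e^{jH}$ elements.

Let $p^*\in\mathcal N$ be closest to $p_0$, and put $a=\|p^*-p_0\|_1$. Then $a\le\inf_{\mathcal P}\|p-p_0\|_1+\rho$. Of any two elements of $\mathcal N$, one beats the other. Hence
$$\|\widetilde p_n-p^*\|_1\le\max\{\Delta(\widetilde p_n),\Delta(p^*)\}=\Delta(p^*).$$

Suppose that $p'$ beats $p^*$ and that $r=\|p'-p^*\|_1\ge4a$. Then $|P^*(A)-\mathbb P_n(A)|\ge r/4$, and so $|P_0(A)-\mathbb P_n(A)|\ge r/8$. By Hoeffding's inequality this has probability at most $2e^{-nr^2/32}$. Grouping the $p'$ according to $2^j\rho<r\le2^{j+1}\rho$ gives
$$E\Delta(p^*)\le4a+\sum_{j\ge0}2^{j+1}\rho\,\min\big\{1,\,2e^{(j+2)H-4^jH/32}\big\}\le4a+C\rho.\qquad\square$$

### A.2 Proof of Proposition 3.4

By scaling, take $r=1$. It suffices to treat $f\ge0$ with diameter $24\delta$, and then to apply the result to positive and negative parts. All norms are relative to $\mu$.

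Let $t_j=(\delta/a)(1+\delta)^j$ for $j\ge0$. Choose $s_j\in[t_j,t_{j+1})$ to minimize $e(\{f>s\})$, and put $U_j=\{f>s_j\}$. Then
$$\mu(U_j)\le1/t_j,\qquad\sum_j\delta t_j\,e(U_j)\le D_\Pi(f)\le\delta.$$
Set $\widetilde f=\sum_j\delta t_j1_{U_j}$. If $f(x)\in[t_l,t_{l+1})$, then $\widetilde f(x)$ equals $t_l-t_0$ or $t_{l+1}-t_0$. If $f(x)<t_0$, then $\widetilde f(x)=0$. Thus $|f-\widetilde f|\le t_01_{\{f>0\}}+\delta f$, and $\|f-\widetilde f\|_1\le2\delta$.

Let $G=\sum_l\xi_l\phi_l$, where the $\xi_l$ are independent standard normal variables. By the inequalities of Hölder and Jensen,
$$E\sup_{\mu(U)\le1/t_j}\langle G,\Pi1_U\rangle=E\sup_{\mu(U)\le1/t_j}\int_UG\,d\mu\le t_j^{-7/8}E\|G\|_8\le Ct_j^{-7/8}M(\Pi)^{1/2}.$$
Sudakov's inequality (Ledoux and Talagrand, 1991, Theorem 3.18) states that a set of Gaussian width $w$ is covered by at most $\exp(Cw^2/\rho^2)$ Euclidean balls of radius $\rho$. We apply it at level $j$ with
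$$\rho_j^2=\delta(1+\delta)^{-j/2}/t_j.$$
The logarithms of the covering numbers sum to at most
$$CM(\Pi)\sum_j\frac{t_j^{-7/4}}{\rho_j^2}=CM(\Pi)\,a^{3/4}\delta^{-7/4}\sum_j(1+\delta)^{-j/4}\le C\delta^{-3}a^{3/4}M(\Pi).$$

Group the functions $f$ by a sequence of balls that contain the $\Pi1_{U_j}$. If $f$ and $f'$ are in the same group, then
$$\|1_{U_j}-1_{U'_j}\|_1=\|1_{U_j}-1_{U'_j}\|_2^2\le4\rho_j^2+2e(U_j)+2e(U'_j).$$
Since $\sum_j(1+\delta)^{-j/2}\le4/\delta$, it follows that $\|\widetilde f-\widetilde f'\|_1\le16\delta+4\delta$. Hence $\|f-f'\|_1\le24\delta$. $\square$

### A.3 Proof of Theorem 3.1: the upper bound

Fix $\kappa\in T$ and $\varepsilon\in(0,1]$. Let $K\ge300$ be an absolute constant, chosen in Step 6. Call coordinate $i$ *long* if $m_i\varepsilon>K$, and *short* otherwise. We construct a product probability measure $\mu=\otimes_i\mu_i$ on a box $\Omega\supset T$. Each $p\in\mathcal U_\kappa$ is extended by zero, which preserves (2.1), and is represented by $f=p/\mu$. Distances in $\ell_1$ then become distances in $L^1(\mu)$.

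**Step 1: Level sets and variation.** For a partition $\mathcal A$ of $\Omega$, let $E_{\mathcal A}$ be the conditional expectation given $\mathcal A$, and put
$$V_{\mathcal A}(f)=\sum_{A\in\mathcal A}\frac1{\mu(A)}\sum_{x,y\in A}\mu(x)\mu(y)|f(x)-f(y)|.$$
This seminorm satisfies $\|(I-E_{\mathcal A})1_U\|_2^2=V_{\mathcal A}(1_U)/2$ and
$$V_{\mathcal A}(f)=\int_0^\infty\{V_{\mathcal A}(1_{\{f>t\}})+V_{\mathcal A}(1_{\{f<-t\}})\}\,dt.$$
Consequently, for weights $c_l\ge0$ and in the usual order on self-adjoint operators,
$$I-\Pi\le\sum_lc_l(I-E_{\mathcal A_l})\quad\Longrightarrow\quad D_\Pi(f)\le\tfrac12\sum_lc_lV_{\mathcal A_l}(f).\tag{A.2}$$
We identify a partition of one coordinate with the partition of $\Omega$ in which all other coordinates are held fixed.

**Step 2: Long coordinates.** Let $i$ be long. Index each of the rays $\kappa_i,\kappa_i+1,\dots$ and $\kappa_i-1,\kappa_i-2,\dots$ by $t=0,1,\dots$. On each ray, take the graded intervals of Lemma B.1 that meet $\{0,\dots,m_i-1\}$. Their total number $\nu_i$ is at most $C_0\,b(m_i,\varepsilon)$, with $C_0$ absolute and independent of $K$. Let $\mu_i$ spread mass $1/\nu_i$ uniformly over each of them.

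For $j\ge0$, form $\mathcal A_{ij}$ by cutting each interval into $2^j$ equal intervals, or into singletons if it is too short. Let $E_{ij}$ be the conditional expectation, and put $E_{i,-1}=0$. If $\mu f$ is nonnegative and satisfies (2.1), Lemma B.1(ii) on each line gives
$$V_{\mathcal A_{ij}}(f)\le2^{-j}\varepsilon\|f\|_1.$$

Suppose that there are $\ell\ge1$ long coordinates. Define the projection
$$\Pi_{\rm lo}=\sum_{(j_i):\ \sum j_i\le\ell}\ \bigotimes_{i\text{ long}}(E_{i,j_i}-E_{i,j_i-1}).$$
On the range of the tensor product indexed by any $(j_i)$, the operator $\sum_{i,j}(I-E_{ij})$ acts as multiplication by $\sum_ij_i$. Therefore
$$I-\Pi_{\rm lo}\le\ell^{-1}\sum_{i,j}(I-E_{ij}).$$
The corresponding seminorm $V_{\rm lo}=(2\ell)^{-1}\sum_{i,j}V_{\mathcal A_{ij}}$ in (A.2) satisfies
$$V_{\rm lo}(f)\le\varepsilon\|f\|_1\quad\text{if }\mu f\ge0\text{ satisfies (2.1)}.\tag{A.3}$$

Each block of $\mathcal A_{ij}$ has $\mu_i$-mass at least $2^{-j}/\nu_i$. So the function $\sum_l\phi_l^2$ associated with $E_{ij}$, and hence that associated with $E_{ij}-E_{i,j-1}$, is at most $2^j\nu_i$. There are $\binom{2\ell}{\ell}\le4^\ell$ terms in $\Pi_{\rm lo}$, whence
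$$M(\Pi_{\rm lo})\le\prod_{i\text{ long}}8\nu_i.\tag{A.4}$$
If $\ell=0$, take $\Pi_{\rm lo}=I$ and $V_{\rm lo}=0$.

**Step 3: Short coordinates.** For short $i$, let $\mu_i$ be uniform on $\{1,\dots,m_i\}$. The longer of the two segments starting at $\kappa_i$ has $a\ge\max(2,m_i/2)$ points. Index it by $t=1,\dots,a$.

At least $a/3$ integers lie in $[a/4,3a/4]$, and each satisfies $t(a-t)\ge3a^2/16$. Taking every second one gives at least $m_i/12$ disjoint pairs $\{t,t+1\}$. Let $\mathcal B_i$ consist of these pairs and the remaining singletons, and let $F_i$ be its conditional expectation. Summation by parts gives
$$\sum_{t=1}^{a-1}t(a-t)\{f(t)-f(t+1)\}=\sum_{t=1}^a(a+1-2t)f(t).$$
Put $\psi_i(t)=16(a+1-2t)/(3a^2)$ on the segment, and $\psi_i=0$ elsewhere. If $f$ is non-increasing along the segment on every line, then
$$V_{\mathcal B_i}(f)\le\int f\psi_i\,d\mu,\qquad\text{where}\quad\int\psi_i\,d\mu_i=0,\quad|\psi_i|\le11/m_i.\tag{A.5}$$

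Put $w_i=(m_i\varepsilon/K)^2\le1$, $W=\sum w_i$ and $k_{\rm sh}=\prod m_i$, the sum and product being over short $i$.

Suppose first that $W\ge1$. Let $\Pi_{\rm sh}$ project onto the eigenspaces of $\sum_iw_i(I-F_i)$ with eigenvalues at most $W/24$. Then
$$I-\Pi_{\rm sh}\le\frac{24}W\sum_iw_i(I-F_i),$$
with corresponding seminorm $V_{\rm sh}=(12/W)\sum_iw_iV_{\mathcal B_i}$.

The operators $F_i$ act on different tensor factors. So a uniformly chosen eigenvalue has the law of $\sum w_iZ_i$, where the $Z_i$ are independent Bernoulli variables with means at least $1/12$. By Hoeffding's inequality, the rank of $\Pi_{\rm sh}$ is at most $k_{\rm sh}e^{-W/288}$. Its function $\sum_l\phi_l^2$ is bounded by $k_{\rm sh}$ and integrates to the rank. Hence
$$M(\Pi_{\rm sh})\le Ck_{\rm sh}e^{-W/1152}.\tag{A.6}$$
If $W<1$, take $\Pi_{\rm sh}=I$ and $V_{\rm sh}=0$. Then (A.6) still holds.

**Step 4: Truncation.** Let $f=p/\mu$ with $p\in\mathcal U_\kappa$. Let $\bar f$ be the average of $f$ over the short coordinates, and put
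$$f_1=\min(f,e^W\bar f),\qquad f_2=f-f_1.$$
Averaging and taking minima preserve (2.1), so $\mu f_1$ satisfies (2.1). By (A.3),
$$V_{\rm lo}(f_1)\le\varepsilon,\qquad V_{\rm lo}(f_2)\le2\varepsilon.$$

We claim that $V_{\rm sh}(f_1)\le\varepsilon$. We may assume that $W\ge1$. Let $\Psi=\sum w_i\psi_i$. Hoeffding's inequality gives $\mu(\Psi>t)\le e^{-t^2/(2v)}$, where
$$v=\sum_i(11w_i/m_i)^2=121W\varepsilon^2/K^2.$$
Take $s=\sqrt{2vW}$. Pointwise, $f_1\Psi\le sf+e^W\bar f\,(\Psi-s)_+$. The functions $\bar f$ and $\Psi$ are independent under $\mu$, and $\int(\Psi-s)_+d\mu\le(v/s)e^{-W}$. Thus
$$\int f_1\Psi\,d\mu\le s+v/s\le3s/2.$$
By (A.5), $V_{\rm sh}(f_1)\le18s/W\le281\varepsilon/K\le\varepsilon$, as claimed.

For each value of the long coordinates, Markov's inequality shows that $\{f_2\ne0\}$ has conditional measure at most $e^{-W}$. Let $g$ represent another member of $\mathcal U_\kappa$. Then
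$$|f_1-g_1|\le|f-g|+e^W|\bar f-\bar g|\,1_{\{f_2\ne0\}\cup\{g_2\ne0\}}.$$
Integrating first over the short coordinates, we obtain
$$\|f_1-g_1\|_1\le3\|f-g\|_1,\qquad\|f_2-g_2\|_1\le4\|f-g\|_1.\tag{A.7}$$

**Step 5: Covering.** Take a subset of $\mathcal U_\kappa$ of diameter at most $2r$, where $r\ge384\varepsilon$. Fix $g$ in it and let $f$ vary. Both differences in (A.7) have norm at most $8r$. We have
$$I-\Pi_{\rm sh}\otimes\Pi_{\rm lo}\le(I-\Pi_{\rm sh})\otimes I+I\otimes(I-\Pi_{\rm lo}).$$
Since $V_{\rm sh}$ and $V_{\rm lo}$ are seminorms, (A.2) and Step 4 give
$$D_{\Pi_{\rm sh}\otimes\Pi_{\rm lo}}(f_1-g_1)\le4\varepsilon,\qquad D_{I\otimes\Pi_{\rm lo}}(f_2-g_2)\le4\varepsilon.$$

Apply Proposition 3.4 twice, with radius $8r$ and $\delta=1/768$. Use $a=1$ for the first difference and $a=\min(1,2e^{-W})$ for the second. Each application gives sets of diameter at most $r/2$.

The quantity $M$ is multiplicative under tensor products, and the identity on the short coordinates has $M=k_{\rm sh}$. By (A.4) and (A.6), our subset is therefore a union of at most $\exp(CM_\varepsilon)$ sets of diameter at most $r$, where
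$$M_\varepsilon=\prod_{i\text{ short}}m_ie^{-w_i/1152}\prod_{i\text{ long}}8C_0\,b(m_i,\varepsilon).$$
This bound does not depend on $\kappa$. Hence $\mathcal U$ has property $\mathrm D(384\varepsilon,\ CM_\varepsilon+\log k)$.

**Step 6: Conclusion.** Choose $K\ge300$ with $8C_0(1+2\log K)\le K$, and put $\gamma=1/(14K)$. For short $i$, (A.1) gives
$$b(m_i,\gamma\varepsilon)\ge m_ie^{-w_i/1176}\ge m_ie^{-w_i/1152}.$$
For long $i$, put $y=m_i\varepsilon/K>1$. By (A.1) and the concavity of asinh,
$$8C_0\operatorname{asinh}(Ky)\le K\operatorname{asinh}y\le14K\operatorname{asinh}(y/14).$$
That is, $8C_0\,b(m_i,\varepsilon)\le b(m_i,\gamma\varepsilon)$. Thus $M_\varepsilon\le N(\gamma\varepsilon)$.

If $\varepsilon_n>\gamma$, the upper bounds of the theorem are trivial, because the loss is at most $2$. Otherwise take $\varepsilon=\varepsilon_n/\gamma$. For $m\ge2$ we have $b(m,\varepsilon_n)\ge b(m,1/2)\ge1+\log m$, and so $N(\varepsilon_n)\ge1+\log k$. It follows that $\mathcal U$ has property $\mathrm D(C\varepsilon_n,Cn\varepsilon_n^2)$. Proposition 2.1 completes the proof. $\square$

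### A.4 Proof of Theorem 3.1: the lower bound

Fix $\theta\in(0,1]$. For each coordinate we construct a pmf $q_i$ supported on an interval containing $\kappa_i$. It is constant on blocks of consecutive integers, and it drops by a factor $e^\theta$ from each block to the next one away from $\kappa_i$. We show that its block masses $\pi_{ij}$ satisfy
$$\sum_j\pi_{ij}^2\le1/b(m_i,C_1\theta)\tag{A.8}$$
for an absolute constant $C_1\ge1$. Write $m=m_i$ and $x=m\theta$.

*Suppose that $x\le1$.* Use singleton blocks, with $q_i(t)\propto e^{-\theta|t-\kappa_i|}$. These weights lie in $[e^{-x},1]$, so their squared coefficient of variation is at most $(e^x-1)^2/4\le x^2$. Hence $\sum_j\pi_{ij}^2\le(1+x^2)/m$.

The behavior of $h$ at zero and at infinity shows that $1/h(y)\ge1+c\min(y^2,\sqrt y)$ for all $y>0$. Thus $1/h(C_1x)\ge1+c\sqrt{C_1}\,x^2$, which gives (A.8) for large $C_1$.

*Suppose that $x>1$.* On the longer segment starting at $\kappa_i$, lay down consecutive blocks of lengths $\lceil e^{\theta j}\rceil$, $0\le j<J$. Here $J\ge1$ is the largest integer for which the total length is at most $m/2$. Let $q_i$ be proportional to $e^{-\theta j}$ on block $j$.

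By maximality, $m/2<2(e^{\theta(J+1)}-1)/\theta$, and so $J\ge\log(1+x)/(8\theta)$. The block masses differ by a factor of at most two. Therefore
$$\sum_j\pi_{ij}^2\le\frac2J\le\frac{16\theta}{\log(1+x)}.$$
By (A.1), $b(m,C_1\theta)\le(2+2\log C_1)\log(1+x)/(C_1\theta)$. This gives (A.8) for large $C_1$.

Now let $q=\otimes_iq_i$, with the product blocks. Its support is a lower set. If $x\preceq_\kappa y$ lie in different blocks, then $q(x)\ge(1+\theta)q(y)$. The squared block masses sum to at most $1/N(C_1\theta)$.

Take $\theta=\min(1,\varepsilon_n)/C_1$. Then $N(C_1\theta)\ge N(\varepsilon_n)\ge n\theta^2$, and Lemma B.4 gives $R_n(\mathcal U_\kappa)\ge c\theta$. $\square$

### A.5 Proof of Corollary 3.2

Put $x=m\varepsilon_n$, $y=mn^{-1/(d+2)}$ and $\beta=d/(d+2)$. Equation (3.1) becomes
$$y=x/(\operatorname{asinh}x)^\beta.$$
The right side is increasing in $x$, and for $x\ge1$ it lies between $c\sqrt x$ and $1.14x$.

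If $y\ge2$, it follows that $x\ge1$ and $\operatorname{asinh}x\asymp\log y$. This gives the first case.

If $y\le2$, then $x\le C$, so $\log\{1/h(x)\}\asymp x^2$. Equation (3.1) also reads $d\,x^2h(x)^{-d}=d\,m^{d+2}/n$. Hence $d\,x^2\asymp\log(1+d\,m^{d+2}/n)$, which gives the second case. $\square$

### A.6 Proof of Theorem 4.1: the upper bound

Write $\zeta=(u\lambda/\sigma)^{1/3}$. The empirical pmf has risk at most $\min(2,\sqrt u)$, and $\sqrt u\le C\zeta$ when $\sigma^2u<1$. It therefore suffices to attain risk $C(u+\zeta)$ when $u<1\le\sigma^2u$. In this case,
$$\zeta\le1,\qquad\sigma\zeta\le2\sigma^2u,\qquad H:=n\zeta^2=\frac{k\lambda}{\sigma\zeta}\ge ck^{1/3}.\tag{A.9}$$
These follow from $\lambda\le\log(2+\sigma)$, $\lambda\le2\sigma^2u$ and $\sigma\le k$, respectively.

Fix $S$ and $\kappa$. We show that every $p\in\mathcal U_\kappa(S)$ is within $C\zeta$ of one of $e^{CH}$ affine spaces, each of dimension at most $CH$. Put $t_0=\zeta\tau/k$, and split
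$$p=\min(p,t_0)+(p-t_0)_+.$$

**Step 1: Small probabilities.** Let $t_j=t_0(1+\zeta)^{-j}$, and let $L_j$ be the smallest lower set containing $\{p\ge t_j\}$. Then $L_j\cap S=\{p\ge t_j\}$. Hence $\min(p,t_0)$ differs pointwise by at most $\zeta p$ from
$$1_S\sum_{j\ge0}(t_j-t_{j+1})1_{L_j}.$$
Replace each $L_j$ by its approximation from Lemma B.3, with $s=s_j=(1+\zeta)^{j/2}$. The additional $\ell_1$ error is at most
$$C\sum_j\zeta t_js_jk/\tau=C\zeta^2\sum_j(1+\zeta)^{-j/2}\le C\zeta.$$
The logarithm of the number of possible results is at most $C\sum_jk/(\sigma s_j)\le Ck/(\sigma\zeta)\le CH$.

**Step 2: Large probabilities.** By Lemma B.2, partition $T$ into $w\le Ck/\sigma$ chains. On each chain, number the points of $S$ in order as $0,1,\dots$. Replace $(p-t_0)_+$ by its averages over the graded intervals of Lemma B.1 with parameter $\zeta$, truncating the last interval. By that lemma, the total error is at most $\zeta$.

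Let $\ell_v$ be the number of points on chain $v$ at which $p>t_0$. These points form an initial segment of the numbering, and
$$\sum_v\ell_v\le\min(k,1/t_0)=\frac{k\Lambda}{\sigma\zeta},\qquad\Lambda=\min(\sigma\zeta,\sigma/\tau).$$
The averages can be nonzero only on the first $n_v\le C\zeta^{-1}\log(2+\zeta\ell_v)$ intervals of chain $v$. By Jensen's inequality, the monotonicity of $w\mapsto w\log(2+a/w)$, and (A.9),
$$\sum_vn_v\le\frac{Cw}\zeta\log\Big(2+\frac{k\Lambda}{\sigma w}\Big)\le\frac{Ck}{\sigma\zeta}\log(2+\Lambda)\le CH.$$
There are at most $2^{CH+w}\le e^{CH}$ such vectors $(n_v)$. Each determines a linear space of dimension at most $CH$. Together with Step 1, this proves the claim about affine spaces.

**Step 3: Covering.** Let $r$ be at least four times the approximation error $C\zeta$, and take a subset of $\mathcal U_\kappa(S)$ of diameter at most $2r$. Its approximants in any one affine space have diameter at most $3r$. By comparison of volumes, they are covered by $25^{CH}$ balls of radius $r/4$. The pmfs whose approximants lie in one ball form a set of diameter at most $r$.

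By (A.9), $1+\log k\le CH$. Taking the union over $\kappa$, we conclude that $\mathcal U(S)$ has property $\mathrm D(C\zeta,CH)$ for every $S$.

**Step 4: Estimating the support.** Let $\widehat S$ be the set of values among the first $n_1=\lfloor n/2\rfloor$ observations. If $p_0\in\mathcal U^*$, then $p_0(\cdot\mid\widehat S)$ belongs to $\mathcal U(\widehat S)$ and is at distance $2P_0(\widehat S^c)$ from $p_0$. Moreover,
$$EP_0(\widehat S^c)=\sum_xp_0(x)\{1-p_0(x)\}^{n_1}\le\frac k{n_1+1}\le2u.$$
Apply Proposition 2.1 to the remaining observations, conditionally on $\widehat S$. The risk is at most $C(u+\zeta)$. $\square$

### A.7 Proof of Theorem 4.1: the lower bound

Let $\kappa=(1,\dots,1)$, and let $R$ be the minimax risk over $\bigcup_S\mathcal U_\kappa(S)$. It suffices to show that $R\ge c\min(1,u)$, and that $R\ge c\min(\sqrt u,\zeta)$ when $u<1$.

**Unobserved cells.** Form $\lfloor(k-1)/2\rfloor$ disjoint pairs of cells other than $\kappa$. In each pair, give mass $\beta=1/\{2\max(n,k)\}$ to one cell and zero to the other. Put the remaining mass at $\kappa$. Every such pmf is in the model.

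Switching one pair moves the pmf by $2\beta$ in $\ell_1$, and moves the law of the sample by at most $n\beta\le1/2$ in total variation. By (B.1), $R\ge c\min(1,u)$ for $k\ge3$. For $k=2$, use (B.2).

**Antichains.** A *level* of a box is a set on which the sum of the coordinates is constant. Its points are incomparable, a fact also used for lower bounds by Han et al. (2019).

Consider a box with $k'$ points whose vector of side lengths has Euclidean norm $\sigma'$. By Chebyshev's inequality, at least two thirds of its points lie on at most $2\sigma'$ levels. So for any integer $J\ge1$, some collection of at most $J$ levels contains at least
$$\tfrac13k'\min(1,J/\sigma')\tag{A.10}$$
points.

Let $a,G$ be positive integers with $a(2^G-1)\le m_1$. Along the first coordinate, take consecutive slabs of widths $a2^s$, $0\le s<G$. Group the cells of slab $s$ into blocks of $2^s$ consecutive cells in that coordinate. The blocks of each slab form a box $a\times m_2\times\cdots\times m_d$.

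In each of these boxes, select levels as in (A.10) and number them $l=0,1,\dots$ in increasing order. Let $q$ be proportional to $2^{-s-l/J}$ on the blocks of selected level $l$ in slab $s$, and let it be zero elsewhere.

If $x\preceq_\kappa y$ lie in different selected blocks, then $q(x)\ge2^{1/J}q(y)\ge\{1+1/(2J)\}q(y)$. The block masses differ by a factor of at most two. If there are $Z$ selected blocks, their squared masses thus sum to at most $2/Z$. Lemma B.4 gives
$$R\ge c/J\quad\text{provided that}\quad2J^2Z\ge n.\tag{A.11}$$

If $m_1<2\lceil J+\tau\rceil$, choose $a=m_1$ and $G=1$. Then $Z\ge(k/3)\min(1,J/\sigma)$ and $\sigma\le C(J+\tau)$. Otherwise choose $a=\lceil J+\tau\rceil$ and $G=\lfloor\log_2(m_1/a)\rfloor$. Then $\sigma'\le2a$ and $m_1\le\sigma\le2m_1$, so that $Z\ge GkJ/(6\sigma)$. In both cases,
$$Z\ge ck\min\Big\{1,\ \frac J\sigma\log\Big(2+\frac\sigma{J+\tau}\Big)\Big\}.\tag{A.12}$$

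Take $J=\lceil C_2\max(u^{-1/2},\zeta^{-1})\rceil$ with $C_2\ge1$. Then $J^2\ge C_2^2/u$. The function $t\mapsto t\log\{2+\sigma/(t+\tau)\}$ is increasing. Also, $\sigma\zeta\ge c(\sigma^2u)^{1/3}$ implies that $\log\{2+\sigma/(\zeta^{-1}+\tau)\}\ge c\lambda$. Therefore
$$\frac{J^3}\sigma\log\Big(2+\frac\sigma{J+\tau}\Big)\ge\frac{cC_2^2\lambda}{\sigma\zeta^3}=\frac{cC_2^2}u.$$
By (A.12), $J^2Z\ge cC_2^2n$. For a large enough absolute constant $C_2$, (A.11) applies and gives $R\ge c\min(\sqrt u,\zeta)$. $\square$

### A.8 Proof of Corollary 4.2

Condition 3 says that $\sigma^2u\to\infty$. By Theorem 4.1,
$$\frac{R_n(\mathcal U^*)}{\sqrt u}\le C\sqrt u+C\Big\{\frac{\log^2(2+\sigma^2u)}{\sigma^2u}\Big\}^{1/6},$$
so 3 implies 2. Since $\mathcal U\subset\mathcal U^*$, 2 implies 1.

Finally, $\varepsilon_n^2\le u$, and (A.1) gives $N(\varepsilon)\ge ke^{-\sigma^2\varepsilon^2/6}$. Hence $\varepsilon_n^2\ge ue^{-\sigma^2u/6}$. By Theorem 3.1, 1 implies 3. $\square$

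### A.9 Proof of Proposition 5.1

The bound on $R_n(\mathcal U)$ follows from Theorem 3.1 and Corollary 3.2.

Let $\widehat p_n\in\mathcal U_\kappa$ be an MLE, and let $L$ be a lower set for $\preceq_\kappa$. For $t\ge0$, the pmf proportional to $(1+t1_L)\widehat p_n$ belongs to $\mathcal U_\kappa$. Differentiating its log-likelihood at $t=0$ gives $\widehat P_n(L)\ge\mathbb P_n(L)$.

Let $|x|_\kappa$ be the Hamming distance from $x$ to $\kappa$, and put $r=\lceil d^{2/3}\rceil$. Let $L$ consist of all $x$ with $|x|_\kappa\le d/2-r$, together with all points below an observation $X_j$ with $|X_j|_\kappa\le d/2+r$. Each observation adds at most $(d+1)^{2r}$ points. Hence
$$P_0(L)\le e^{-2r^2/d}+n(d+1)^{2r}2^{-d}\to0.$$
On the other hand, $\mathbb P_n(L)\ge\min_\kappa\mathbb P_n\{x:|x|_\kappa\le d/2+r\}$. Since $n/d\to\infty$, Hoeffding's inequality and a union bound over the $2^d$ modes show that this tends to one in probability. Thus $\widehat P_n(L)-P_0(L)\to1$ in probability. $\square$

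## B Additional technical results

### B.1 Graded intervals

The following is a dyadic version of the partition of Birgé (1987b). For $\varepsilon\in(0,1]$, let $z=\lceil1/\varepsilon\rceil$. The *graded intervals* with parameter $\varepsilon$ are the singletons in $\{0,\dots,2z-1\}$, together with, for each $s\ge1$, the $z$ integer intervals of length $2^s$ that partition $[2^sz,2^{s+1}z)$.

**Lemma B.1.**

(i) *The first $\ell$ nonnegative integers meet at most $C\varepsilon^{-1}\log(2+\varepsilon\ell)$ graded intervals. A graded interval $A$ that is not a singleton satisfies $|A|\le\varepsilon\min A$.*

(ii) *Let $g\ge0$ be non-increasing on $\{0,1,\dots\}$, with finite support. For any family of disjoint intervals $A$, each a singleton or satisfying $|A|\le\beta\min A$,*
$$\sum_A\frac1{|A|}\sum_{s,t\in A}|g(s)-g(t)|\le\beta\sum_tg(t).$$

*Proof.* Part (i) follows from the definition. In (ii), singletons contribute nothing. Any other $A$ contributes at most
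$$|A|\{g(\min A)-g(\max A)\}\le\beta\sum_{t\in A}t\{g(t)-g(t+1)\}.$$
Finally, $\sum_{t\ge0}t\{g(t)-g(t+1)\}=\sum_{t\ge1}g(t)$. $\square$

### B.2 Chains and lower sets

**Lemma B.2.** *For every table $T$ and every $\kappa$, the ordered set $(T,\preceq_\kappa)$ can be partitioned into at most $Ck/\sigma$ chains.*

*Proof.* Split each side into the longer segment starting at $\kappa_i$ and the remainder, which may be empty. This divides $T$ into products of chains.

We use two known results. A product of chains can be partitioned into as many chains as there are points on its largest level (de Bruijn et al., 1951). A log-concave pmf on $\mathbb Z$ with variance $v$ has maximum at most $2(1+4v)^{-1/2}$ (Bobkov et al., 2022).

A sum of independent discrete uniform variables is log-concave. So a product with sides $a_i$ needs at most $4(1+Y)^{-1/2}\prod a_i$ chains, where $Y=\sum_i(a_i^2-1)$. The total number of chains is therefore at most $4k\,E(1+Y)^{-1/2}$, where now $a_i$ is the length of the segment containing the $i$th coordinate of a uniform random cell.

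The $a_i$ are independent. Also $1+Y\ge a_1^2$ and $E(1/a_1)\le2/m_1$. This proves the lemma if $m_1^2\ge\sigma^2/2$.

Otherwise, let $Y'=\sum_{i\ge2}(a_i^2-1)$. With probability at least $1/2$ we have $a_i\ge\max(2,m_i/2)$, so $EY'\ge c\sigma^2$. Moreover, $\operatorname{Var}Y'\le m_1^2\sigma^2$. By Chebyshev's inequality and independence,
$$E(1+Y)^{-1/2}\le\frac C\sigma+\frac2{m_1}P(Y'\le EY'/2)\le\frac C\sigma+\frac{Cm_1}{\sigma^2}\le\frac C\sigma.\qquad\square$$

**Lemma B.3.** *For every $\kappa$ and $s\ge1$, there is a family of at most $\exp\{Ck/(\sigma s)\}$ subsets of $T$ such that every lower set differs from one of them in at most $Csk/\tau$ points.*

*Proof.* If $s>\tau$, the empty set suffices. Suppose that $s\le\tau$.

Write $T=T'\times T''$, where $T'$ contains the odd-numbered coordinates and $T''$ the even-numbered ones. Because the $m_i$ are ordered, Lemma B.2 partitions $T'$ into at most $C|T'|/\sigma$ chains and $T''$ into at most $C|T''|/\tau$ chains. This includes $d=1$, where $T''$ is a point.

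Products of these chains partition $T$ into rectangles, a device from Sperner theory (Kleitman, 1965). Denoting the sides of a rectangle by $a$ and $a'$, and summing over rectangles, we have
$$\sum a\le Ck/\tau,\qquad\sum a'\le Ck/\sigma,\qquad\sum1\le Ck/(\sigma\tau).$$

Cut each rectangle into tiles with sides $l=\lceil s\sigma/\tau\rceil$ and $l'=\lceil s\rceil$, truncating at the edges. Approximate a lower set by the union of the tiles that it contains.

A lower set cuts at most one tile on each diagonal of a rectangle, and so at most $a/l+a'/l'+1$ tiles in all. Each tile has at most $\min(a,l)\,l'$ points. The total error is thus at most
$$\sum(2al'+a'l)\le Csk/\tau.$$

Within a rectangle, the tiles contained in the lower set are bounded by a monotone lattice path with at most $a/l+a'/l'+2$ steps. The logarithm of the number of approximations is therefore at most
$$\sum(a/l+a'/l'+2)\le Ck/(\sigma s).\qquad\square$$

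### B.3 A lower bound lemma

We use Assouad's lemma in the following form (Yu, 1997). Let $p_\omega$, $\omega\in\{-1,1\}^L$, belong to $\mathcal P$, and let $A_1,\dots,A_L$ be disjoint sets. Suppose that the restriction of $p_\omega$ to $A_l$ depends only on $\omega_l$, and that its two versions are at $\ell_1$ distance $\delta_l$. If changing one sign moves the law of the sample by at most $\alpha$ in total variation, then
$$R_n(\mathcal P)\ge\frac{1-\alpha}2\sum_l\delta_l.\tag{B.1}$$
For example, place masses $3/4+t$ and $1/4-t$ on $\kappa$ and a neighboring cell, with $t\in\{0,1/(8\sqrt n)\}$. This gives
$$R_n(\mathcal U_\kappa)\ge c/\sqrt n.\tag{B.2}$$

**Lemma B.4.** *Let $\theta\in(0,1]$. Let $q$ be a pmf whose support $S$ is partitioned into blocks on which $q$ is constant, with masses $\pi_j$. Suppose that $q(x)\ge(1+\theta)q(y)$ whenever $x\preceq_\kappa y$ lie in different blocks, and that $n\theta^2\sum_j\pi_j^2\le1$. Then $R_n(\mathcal P)\ge c\theta$ for every class $\mathcal P\supset\mathcal U_\kappa\cup\mathcal U_\kappa(S)$. If $S$ is a lower set, one may take $\mathcal P=\mathcal U_\kappa$.*

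*Proof.* Put $s=\sum_j\pi_j^2$. If $s>1/8$, then $\theta\le\sqrt{8/n}$, and (B.2) applies.

Suppose that $s\le1/8$. By Markov's inequality, the blocks of mass at most $2s$ have total mass at least $1/2$. Order them by decreasing mass and pair them consecutively. Let $\beta_l$ be the smaller mass in pair $l$. Then $\beta_l\le2s\le1/4$, and $\sum_l\beta_l\ge(1/2-1/4)/2=1/8$.

Define $p_\omega$ by moving mass $\theta\beta_l/4$ uniformly from one block of pair $l$ to the other, in the direction given by $\omega_l$. Each value of $q$ is multiplied by a factor in $[1-\theta/4,1+\theta/4]$. Since $(1+\theta/4)/(1-\theta/4)\le1+\theta$, we have $p_\omega\in\mathcal U_\kappa(S)$.

If $\omega$ and $\omega'$ differ only at $l$, then $\|p_\omega-p_{\omega'}\|_1=\theta\beta_l$ and
$$\sum_x\big(\sqrt{p_\omega}-\sqrt{p_{\omega'}}\big)^2\le\sum_{x\in S}\frac{(p_\omega-p_{\omega'})^2}{p_\omega+p_{\omega'}}\le\frac{\theta^2\beta_l}4\le\frac1{2n}.$$
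The laws of the two samples are therefore within $2^{-1/2}$ in total variation. Now (B.1) gives $R_n(\mathcal P)\ge c\theta$. The last assertion holds because $\mathcal U_\kappa(S)\subset\mathcal U_\kappa$ when $S$ is a lower set. $\square$
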